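\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{Deriving the Distribution of Voxel-wise Correlations using a Rotation of the Time Axis}
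\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on functional connectivity from voxel-level fMRI data requires the joint distribution of many dependent sample correlations. Zhao, Reich and Hector (2025) give the mean, covariance and normal limit of these correlations under a Gaussian spatiotemporal model, by expanding fourth moments over pairs of time points and invoking a central limit theorem for mixing sequences. We give a simpler proof. One orthogonal transformation of the time axis, familiar from linear mixed models, leaves the statistic unchanged and makes its summands exactly independent. The covariance is then computed from a single summand, and joint normality follows from Lyapunov's theorem. No limit theory for dependent variables is used. The moment formulas hold on the whole parameter space, and normality holds whenever the temporal autocorrelation is below one. In the one remaining case we show that the limit is not normal.
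\end{abstract}

\noindent{\it Keywords:} Functional connectivity; Kronecker product; Lyapunov's theorem; Orthogonal transformation; Spatiotemporal dependence.

\section{Introduction}\label{sec:intro}

Functional connectivity between two brain regions of interest (ROIs) is commonly measured by correlating their resting-state functional magnetic resonance imaging (fMRI) signals \citep{biswal1995}. Autocorrelation in time changes the variance of such a correlation \citep{bartlett1935,afyouni2019}, and dependence in space biases correlations of regional averages \citep{liu2022}. To account for both, \citet{zhao2025} retain the correlation of every pair of voxels from the two ROIs. Their main result, Theorem~1 of that paper, gives the exact mean and covariance of the resulting vector and asserts its asymptotic normality as the scan lengthens. It supplies the likelihood with which they estimate covariate effects.

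The obstacle in proving this theorem is that the statistic averages temporally dependent terms, and several tools are available for it. \citet{zhao2025} apply the formula of \citet{isserlis1918} to every pair of time points, and then use a central limit theorem for strongly mixing sequences \citep[Theorem~27.4]{billingsley1995}. They treat one voxel pair at a time and infer mixing from geometric decay of the autocovariances. Such decay does not by itself imply mixing, so a complete version also needs a mixing rate for Gaussian autoregressions. Alternatively, normality can be deduced from the theorem of \citet{hannan1976} on serial covariances, which leaves the work to a much more general result. A third route regards each linear combination of the correlations as a Gaussian quadratic form and diagonalizes it \citep{mathai1992}. This avoids mixing, but the matrix to be diagonalized involves all voxels and all times and changes with the linear combination. The covariance formula must then be recovered by a separate trace calculation over space and time.

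A more direct tool comes from statistical genetics. Rotating the observations by the eigenvectors of a relatedness matrix makes them independent in a linear mixed model \citep{lippert2011}. The closest precedent for our argument is the multivariate version in \citet[Supplementary Note]{zhou2014}, who use it to speed up likelihood evaluation for a covariance of the same algebraic form as ours. The same reduction of Gaussian data to the diagonal case is standard in random matrix theory \citep{tian2019,hazarika2025}. The rotation is therefore not new, although we know of no earlier use of it for the theorem considered here.

We show that this rotation removes the temporal dependence from the problem altogether. Sample correlations are inner products over time, so they are unchanged by it, and they become averages of independent vectors at every finite scan length. Only the temporal correlation matrix is diagonalized, once for all voxels, and its eigenvectors are never computed. The theorem follows from three facts about its eigenvalues: their mean is one, their mean square is the temporal factor in the covariance formula, and they are bounded when the autocorrelation is below one.

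Section~\ref{sec:method} sets out the model and the results, and Section~\ref{sec:discussion} comments on the scope of the argument. The proofs are in the supplement, where Appendix~\ref{app:thm} alone contains the whole proof of the theorem.

\section{Method}\label{sec:method}

We use the model and the statistic of \citet{zhao2025}. The theorem concerns one participant, so we omit their participant index $i$.

\subsection{Voxel-Level Model}\label{sec:model}

For $k\in\{1,2\}$ and $t=1,\dots,T$, let $\bZ_{kt}\in\mathbb{R}^{n_k}$ collect the signals at the $n_k$ voxels of $\text{ROI}_k$ at time $t$. Write $\one_n$ for the vector of $n$ ones, $\bJ_n=\one_n\one_n^\top$, $\bI_n$ for the identity matrix, and $\delta_{tt'}$ for the indicator of $t=t'$. The model is
\begin{equation}\label{eq:model}
\bZ_{kt}=a_{kt}\one_{n_k}+\mathbf{u}_{kt}+\mathbf{e}_{kt},
\end{equation}
where $a$, $\mathbf{u}$ and $\mathbf{e}$ are independent centered Gaussian processes. The pairs $(a_{1t},a_{2t})$ are independent over time, with variances $\lambda_1^2,\lambda_2^2$ and correlation $\rho\in(-1,1)$, which may depend on fixed covariates. The fields $\mathbf{u}_{kt}$ are independent between regions, with $\Cov(\mathbf{u}_{kt},\mathbf{u}_{kt'})=\sigma_k^2\phi^{|t-t'|}\bR_{s_k}$ for some $\phi\in(0,1]$. The spatial correlation matrix $\bR_{s_k}$ is exponential in \citet{zhao2025} and may be arbitrary here. The errors $\mathbf{e}_{kt}\sim\mathcal{N}(\mathbf{0},\tau_k^2\bI_{n_k})$ are independent over $k$ and $t$. The variance components are positive, and $\lambda_k^2+\sigma_k^2+\tau_k^2=1$.

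We group the parameters according to their behavior in time:
$$
\bA_k=\lambda_k^2\bJ_{n_k}+\tau_k^2\bI_{n_k},\qquad \bB_k=\sigma_k^2\bR_{s_k},\qquad c=\rho\lambda_1\lambda_2 .
$$
Let $\bR$ be the $T\times T$ correlation matrix with entries $R_{tt'}=\phi^{|t-t'|}$. Then the signals are centered and jointly Gaussian, with
\begin{equation}\label{eq:covZ}
\Cov(\bZ_{kt},\bZ_{kt'})=\delta_{tt'}\bA_k+R_{tt'}\bB_k,\qquad
\Cov(\bZ_{1t},\bZ_{2t'})=\delta_{tt'}\,c\,\one_{n_1}\one_{n_2}^\top .
\end{equation}

\subsection{Summary Statistic: Moments and Asymptotic Normality}

The empirical voxel-wise correlations between the two ROIs form the vector
$$
\bY=\frac1T\sum_{t=1}^T\bZ_{1t}\otimes\bZ_{2t}\in\mathbb{R}^{n_1n_2},
$$
where $\otimes$ is the Kronecker product. Limits are taken as $T\to\infty$ with the voxels and the parameters fixed.

\begin{theorem}[\citealp{zhao2025}]\label{thm:main}
Under model \eqref{eq:model}, for every $T\ge1$ and $\phi\in(0,1]$, the vector $\bY$ has mean $\bmu_{\bY}=c\,\one_{n_1n_2}$ and positive definite covariance $\bSigma_{\bY}=(c^2\bJ_{n_1n_2}+\bOmega)/T$, where
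\begin{equation}\label{eq:Omega}
\bOmega=\bA_1\otimes\bA_2+\bA_1\otimes\bB_2+\bB_1\otimes\bA_2+m(\phi,T)\,\bB_1\otimes\bB_2 .
\end{equation}
Here $m(1,T)=T$, and for $\phi<1$,
\begin{equation}\label{eq:m}
m(\phi,T)=\frac{1+\phi^2}{1-\phi^2}-\frac{2\phi^2(1-\phi^{2T})}{T(1-\phi^2)^2}.
\end{equation}
If $\phi<1$, then $T\bSigma_{\bY}$ converges to a positive definite matrix $\bGamma$, and
\begin{equation}\label{eq:clt}
\sqrt T(\bY-\bmu_{\bY})\xrightarrow{d}\mathcal{N}(\mathbf{0},\bGamma),\qquad
\bSigma_{\bY}^{-1/2}(\bY-\bmu_{\bY})\xrightarrow{d}\mathcal{N}(\mathbf{0},\bI_{n_1n_2}).
\end{equation}
\end{theorem}

This statement combines Theorem~1 of \citet{zhao2025} with their Proposition~1 on positive definiteness. Expanding $\bA_1$ and $\bA_2$ in \eqref{eq:Omega} gives the $4+2+2+1=9$ terms of their equation~(5). Their longer expression for $m(\phi,T)$ reduces to \eqref{eq:m} by the identity $1-Tx^{T-1}+(T-1)x^T=(1-x^T)-Tx^{T-1}(1-x)$ at $x=\phi^2$. They write the limit as $\bY\xrightarrow{d}\mathcal{N}(\bmu_{\bY},\bSigma_{\bY})$; since $\bSigma_{\bY}$ depends on $T$, \eqref{eq:clt} is the precise form of that assertion.

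\subsection{Further Asymptotic Properties}

The original statement does not exclude $\phi=1$ from the normality claim. The next proposition shows that it must be excluded, so Theorem~\ref{thm:main} covers every parameter value at which the claim is true.

\begin{proposition}\label{prop:boundary}
If $\phi=1$, then $\bSigma_{\bY}\to\bB_1\otimes\bB_2$ and $\bY-\bmu_{\bY}\xrightarrow{d}\bxi_1\otimes\bxi_2$, where $\bxi_k\sim\mathcal{N}(\mathbf{0},\bB_k)$ are independent. In particular, no coordinate of $\bY$ is asymptotically normal.
\end{proposition}

In practice there may be many more voxel pairs than time points. Independence of the summands also gives an error bound for linear combinations that does not depend on the number of voxels. Quantitative Gaussian approximations for whole correlated Wishart matrices are obtained by other methods in \citet{nourdin2018}.

\begin{proposition}\label{prop:rate}
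Let $\phi<1$, and let $\Phi$ be the standard normal distribution function. For all $T,n_1,n_2$ and all nonzero $\bv\in\mathbb{R}^{n_1n_2}$,
$$
\sup_{z\in\mathbb{R}}\left|\Pr\left\{\frac{\bv^\top(\bY-\bmu_{\bY})}{(\bv^\top\bSigma_{\bY}\bv)^{1/2}}\le z\right\}-\Phi(z)\right|\le\frac{2.2}{\sqrt T}\cdot\frac{1+\phi}{1-\phi}.
$$
\end{proposition}

\section{Discussion}\label{sec:discussion}

After rotation, temporal dependence survives only as unequal variances of independent summands. This explains the form of the covariance. Terms that are constant or linear in an eigenvalue of $\bR$ are unaffected by autocorrelation, because the eigenvalues average to one. Only the term $\bB_1\otimes\bB_2$ is quadratic, and so only it carries the factor $m(\phi,T)$. The rotation also explains the failure at $\phi=1$, where one summand dominates all the others.

The autoregressive form is used only to evaluate $\tr(\bR^2)/T$ and to bound the eigenvalues, so other temporal correlation models can be handled in the same way. The argument does rely on Gaussian signals and on a temporal eigenbasis shared by the two regions, both of which model \eqref{eq:model} provides. We have not considered the two-step estimator of \citet{zhao2025}, whose behavior as the number of participants grows is the separate subject of their Theorem~2.

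\section*{Supporting Information}

Appendix~\ref{app:thm} proves Theorem~\ref{thm:main}. Appendices~\ref{app:boundary} and~\ref{app:rate} prove the two propositions, which the theorem does not use. Besides linear algebra and the Cram\'er--Wold device, the proof of the theorem needs two textbook facts.

The first is the four-variable formula of \citet{isserlis1918}: for centered jointly Gaussian variables $x,y,x',y'$,
\begin{equation}\label{eq:four}
\Cov(xy,x'y')=\E(xx')\E(yy')+\E(xy')\E(x'y).
\end{equation}
It follows from $\E(\eta^4)=3\{\E(\eta^2)\}^2$ for $\eta=b_1x+b_2y+b_3x'+b_4y'$ by comparing the coefficients of $b_1b_2b_3b_4$.

The second is Lyapunov's theorem \citep[Theorem~27.3]{billingsley1995}. For each $T$, let $X_1,\dots,X_T$ be independent centered variables whose laws may depend on $T$. If $\sum_j\Var(X_j)\to s^2\in(0,\infty)$ and $\sum_j\E(X_j^4)\to0$, then $\sum_jX_j\xrightarrow{d}\mathcal{N}(0,s^2)$.

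\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

\paragraph{(A) Rotation.}
Let $\bq_1,\dots,\bq_T$ be orthonormal eigenvectors of $\bR$, with eigenvalues $d_1\ge\dots\ge d_T\ge0$, and let $q_{jt}$ be the $t$th entry of $\bq_j$. Define
$$
\bW_{kj}=\sum_{t=1}^Tq_{jt}\bZ_{kt},\qquad \bV_j=\bW_{1j}\otimes\bW_{2j}.
$$
Since $\sum_jq_{jt}q_{jt'}=\delta_{tt'}$,
\begin{equation}\label{eq:sum}
\bY=\frac1T\sum_{j=1}^T\bV_j .
\end{equation}
Since $\bq_j^\top\bq_l=\delta_{jl}$ and $\bq_j^\top\bR\,\bq_l=\delta_{jl}d_j$, equation \eqref{eq:covZ} gives
\begin{equation}\label{eq:covW}
\Cov(\bW_{kj},\bW_{kl})=\delta_{jl}(\bA_k+d_j\bB_k),\qquad
\Cov(\bW_{1j},\bW_{2l})=\delta_{jl}\,c\,\one_{n_1}\one_{n_2}^\top .
\end{equation}
The pairs $(\bW_{1j},\bW_{2j})$ are jointly Gaussian and uncorrelated across $j$. Hence $\bV_1,\dots,\bV_T$ are independent.

\paragraph{(B) Mean and Covariance.}
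By \eqref{eq:covW}, each $\bV_j$ has mean $c\,\one_{n_1n_2}$, and so does $\bY$. Applying \eqref{eq:four} to coordinates $x,x'$ of $\bW_{1j}$ and $y,y'$ of $\bW_{2j}$ gives
\begin{equation}\label{eq:varV}
\Var(\bV_j)=(\bA_1+d_j\bB_1)\otimes(\bA_2+d_j\bB_2)+c^2\bJ_{n_1n_2}.
\end{equation}
By independence, $T\bSigma_{\bY}$ is the average of \eqref{eq:varV} over $j$. The eigenvalues of $\bA_k+d_j\bB_k$ are at least $\tau_k^2$, so those of $T\bSigma_{\bY}$ are at least $\tau_1^2\tau_2^2>0$. Since $T^{-1}\sum_jd_j=\tr(\bR)/T=1$, the average equals $c^2\bJ_{n_1n_2}+\bOmega$, with $\bOmega$ as in \eqref{eq:Omega} and
$$
m(\phi,T)=\frac1T\sum_jd_j^2=\frac{\tr(\bR^2)}{T}=\frac1T\sum_{t,t'}\phi^{2|t-t'|}.
$$
This is $T$ when $\phi=1$. When $\phi<1$, we obtain \eqref{eq:m} by setting $r=\phi^2$ in the geometric sum
\begin{equation}\label{eq:row}
\sum_{t'=1}^Tr^{|t-t'|}=\frac{1+r-r^t-r^{T+1-t}}{1-r},\qquad 0<r<1,
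\end{equation}
and averaging over $t$.

\paragraph{(C) Asymptotic Normality.}
Let $\phi<1$. By \eqref{eq:m}, $T\bSigma_{\bY}$ has a limit $\bGamma$, whose eigenvalues are also at least $\tau_1^2\tau_2^2$. No eigenvalue of a matrix exceeds its largest absolute row sum, so \eqref{eq:row} with $r=\phi$ gives $d_j\le K$, where $K=(1+\phi)/(1-\phi)$. Each coordinate of $\bW_{kj}$ is therefore centered normal with variance $\lambda_k^2+\tau_k^2+d_j\sigma_k^2\le K$, and has eighth moment at most $105K^4$. By the Cauchy--Schwarz inequality, each coordinate of $\bV_j$ has fourth moment at most $105K^4$, whatever $j$ and $T$ are.

Fix $\bv\ne\mathbf{0}$. The independent centered variables $X_j=T^{-1/2}\bv^\top(\bV_j-\bmu_{\bY})$ then satisfy
$$
\sum_j\Var(X_j)=\bv^\top(T\bSigma_{\bY})\bv\to\bv^\top\bGamma\bv>0,\qquad \sum_j\E(X_j^4)=O(T^{-1}).
$$
By \eqref{eq:sum} and Lyapunov's theorem, $\sqrt T\,\bv^\top(\bY-\bmu_{\bY})\xrightarrow{d}\mathcal{N}(0,\bv^\top\bGamma\bv)$. The Cram\'er--Wold device gives the first limit in \eqref{eq:clt}, and multiplying by $(T\bSigma_{\bY})^{-1/2}\to\bGamma^{-1/2}$ gives the second.
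\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:boundary}}\label{app:boundary}

The limit of $\bSigma_{\bY}$ follows from \eqref{eq:Omega} and $m(1,T)=T$. Here $\bR=\bJ_T$, so $d_1=T$ and $d_j=0$ for $j\ge2$. Write \eqref{eq:sum} as
$$
\bY=\frac{\bW_{11}}{\sqrt T}\otimes\frac{\bW_{21}}{\sqrt T}+\frac1T\sum_{j=2}^T\bV_j .
$$
By \eqref{eq:covW}, the covariance of the centered Gaussian pair $T^{-1/2}(\bW_{11},\bW_{21})$ tends to that of $(\bxi_1,\bxi_2)$. The first term thus converges in distribution to $\bxi_1\otimes\bxi_2$. The second has mean $(1-1/T)\bmu_{\bY}$ and, by \eqref{eq:varV}, covariance $O(T^{-1})$, so it converges in probability to $\bmu_{\bY}$. Slutsky's theorem gives the stated limit. Each standardized coordinate of $\bY$ therefore converges in distribution to a product of two independent standard normal variables. This product has mean $0$, variance $1$ and fourth moment $9$, so it is not normal.
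\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

Put $U_j=\bv^\top(\bV_j-\bmu_{\bY})$, $s_j^2=\Var(U_j)$ and $S^2=\sum_js_j^2$. The Berry--Esseen inequality for independent centered variables, with the constant of \citet{shevtsova2013} rounded up, states that the distribution function of $\sum_jU_j/S$ differs from $\Phi$ by at most $0.56\sum_j\E|U_j|^3/S^3$. By \eqref{eq:sum}, $\sum_jU_j/S$ is the standardized variable in the proposition.

As a centered quadratic form in a centered Gaussian vector, $U_j$ has the law of $\sum_lw_l(\eta_l^2-1)$ for some real $w_l$ and independent standard normal $\eta_l$. Hence $s_j^2=2\sum_lw_l^2$ and $\E(U_j^4)=3s_j^4+48\sum_lw_l^4\le15s_j^4$. The Cauchy--Schwarz inequality gives $\E|U_j|^3\le\sqrt{15}\,s_j^3$.

By \eqref{eq:varV}, $s_j^2=\alpha_0+\alpha_1d_j+\alpha_2d_j^2$, with nonnegative coefficients that do not depend on $j$. Let $\alpha=\alpha_0+\alpha_1+\alpha_2$. Since $d_j\le K$ and $K\ge1$, we have $s_j^2\le K^2\alpha$. Since the $d_j$ have mean one, and hence mean square at least one, we have $S^2\ge T\alpha$. The error is therefore at most $0.56\sqrt{15}\,\max_js_j/S\le2.2K/\sqrt T$.
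\hfill\qedsymbol

\end{document}
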